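# Barrier Nearest Neighbors Boosting: Logarithmic Dependence on Coverage for Bounded Inverse Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**—Nock, Bel Haj Ali, D'Ambrosio, Nielsen and Barlaud proved that their algorithm GNNB reaches any prescribed excess surrogate risk within $O(m/(\vartheta^2\varrho^2))$ weight updates on $m$ examples. They assume that each leveraged example has edge at least $\vartheta$ and mean weight (coverage) at least $\varrho$ on its inverse neighborhood. We add a small barrier to the scoring rule and keep closed-form, single-coefficient steps. For each fixed scoring rule covered by their theorem, and with the same two conditions imposed on the weights of the new algorithm, the bound becomes

$$O\!\left(\frac{m}{\vartheta^2}\min\left\{K\ln^2\frac2\varrho,\ \frac1\varrho\right\}\right),$$

where $K$ bounds the size of inverse neighborhoods. We prove three further results. (i) A variant needs no coverage condition and, for the usual losses, stops after $\tilde O(m^2/\vartheta^2)$ iterations. (ii) When neighborhoods may be large, the order $m/(\vartheta^2\varrho)$ is optimal among algorithms that leverage only the examples returned by the weak learner, whereas the original bound is tight for GNNB. (iii) On a planar 3-NN sample, for the usual losses, the new algorithm needs $O(m^2)$ updates to reach risk $1/(2m)$ and GNNB needs $2^{\Omega(m)}$.

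## 1 INTRODUCTION

When nearest neighbors (NN) are boosted, each example acts as a weak classifier that votes on a small part of the sample and abstains elsewhere. Convergence results for such classifiers use two conditions. The vote must beat a random guess where it is cast, and that region must carry enough weight. We call the second condition *coverage*. It appears in the analysis of UNN [2] and in the main theorem on GNNB [1, Theorem 4], and both papers regard it as needed.

Coverage is a costly parameter. Weights shrink as examples become well classified, so the available coverage deteriorates as the target risk decreases. It can be exponentially small in $m$ while the edge remains constant (Section 5.2).

The rates known to us are all polynomial in the inverse of coverage, or of a closely related quantity. For the exponential loss, the rate of UNN is linear in the inverse of the fraction of weight covered [2]. For proper losses, the rate of GNNB is quadratic in $1/\varrho$. The later algorithm of Mansour, Nock and Williamson [3], which includes leveraged NN rules, is also quadratic in the inverse mean weight. Telgarsky [4] obtains geometric convergence for a class containing the logistic loss, at a speed polynomial in the edge over the *whole* sample. In the online setting, Noarov and Roth [5] obtain a rate linear in the inverse density of the weights.

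In this paper, we make the dependence logarithmic, at the price of a factor $K$ (Theorem 1 and Corollary 1). For points of $\mathbb R^d$ without distance ties, Stone's lemma gives $K=O(k)$ with a constant depending only on $d$ [6]. Whatever $K$, the dependence is at most linear in $1/\varrho$. The logarithm in turn lets us drop the coverage condition (Theorem 2). Our algorithm is called BNNB, for Barrier Nearest Neighbors Boosting. Its weights come from a scoring rule uniformly close to the given one, and the weak learning assumption is made on those weights.

The method borrows from interior-point algorithms [7] the ideas of shrinking a barrier in phases and of bounding steps through local curvature. Comparing curvature with weights is a known device for the logistic loss [4], and power-law weights have been used in boosting for other purposes [8].

Section 2 gives definitions and Section 3 the algorithm. Section 4 proves the rates and Section 5 the lower bounds. The last two sections discuss the results and conclude.

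## 2 DEFINITIONS

### 2.1 General setting

The sample is $S=\{(x_i,y_i)\}_{i=1}^m$ with $y_i\in\{-1,1\}$. Several classes are treated one at a time, as in [1]. We write $j\sim_k x$ when example $j$ is among the $k$ NNs of $x$. In particular an example is its own neighbor, although only Section 5 uses this convention.

The inverse neighborhood of $j$ is $N_j=\{i:j\sim_k x_i\}$, of size $n_j$. Throughout, $K$ is any upper bound on all the $n_j$. A vector $\alpha\in\mathbb R^m$ defines a leveraged rule and its margins:

$$h(x)=\sum_{j\sim_k x}\alpha_jy_j,\qquad z_i=y_ih(x_i).$$

### 2.2 Proper scoring rules and surrogate risks

A function $\phi:[0,1]\to\mathbb R$ is *permissible* if it is continuous, strictly convex, symmetric about $1/2$ and differentiable on $(0,1)$. We take $\phi(0)=0$. Its surrogate loss and its weight function are

$$\psi(z)=\max_{u\in[0,1]}\{-uz-\phi(u)\},\qquad w(z)=\arg\max_{u\in[0,1]}\{-uz-\phi(u)\}.\tag{1}$$

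Then $\psi$ is convex, nonnegative and tends to $0$ at $+\infty$. Moreover $\psi'=-w$ and $w(0)=1/2$.

The scoring rule to be optimized is given by a twice differentiable permissible $\phi$, scaled so that $\phi(1/2)=-1$. Compared with [1], this only rescales margins and weights. We have $\psi(0)=1$ and $\psi(z)\ge1-z/2$. Let

$$H=1/\inf\phi''\in[1/8,\infty].$$

If $H<\infty$, as [1] requires, then $w$ is $H$-Lipschitz. We call the following three cases the *usual losses*.

| loss | $\phi(u)$ | $H$ |
|---|---|---|
| square (extended beyond weights $0$ and $1$ by (1)) | $-4u(1-u)$ | $1/8$ |
| logistic | $u\log_2u+(1-u)\log_2(1-u)$ | $(\ln2)/4$ |
| Matsushita | $-2\sqrt{u(1-u)}$ | $1/4$ |

The surrogate risk is $R(\alpha)=\frac1m\sum_i\psi(z_i)$. Let $R^*$ be its infimum over all real functions of the observations. It equals $-\frac1m\sum_i\phi(p_i)$, where $p_i$ is the proportion of positive labels at $x_i$ [1, Lemma 3]. Hence $R^*=0$ when no observation carries both labels. We put $E(\alpha)=R(\alpha)-R^*$ and $E_0=E(0)\le1$.

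For $\tau\in(0,1)$, define $\omega=\omega(\tau)\in(0,1/2)$ by $\phi(\omega)=-\tau$. The usual losses satisfy $-\phi(u)\le2\sqrt u$, so for them $\omega\ge\tau^2/4$.

### 2.3 Weak learning and the rate of GNNB

Given weights $w_i\in[0,1]$, let

$$W_j=\sum_{i\in N_j}w_i,\qquad \eta_j=\sum_{i\in N_j}w_iy_iy_j.$$

An oracle WIC receives the weights and returns an index $j$ with $n_j\ge1$. The weak learning assumption of [1], with $\varrho\in(0,1]$ and $\vartheta\in(0,1/2]$, is the following.

**(WLA)** At each call, the returned index satisfies (i) $W_j\ge\varrho n_j$ and (ii) $|\eta_j|\ge2\vartheta W_j$.

Nothing else is assumed about WIC. Leveraging $j$ costs $n_j$ weight updates.

GNNB, with its best parameter $\varepsilon=1/2$, uses $w_i=w(z_i)$ and adds $\delta_j=\eta_j/(Hn_j)$ to $\alpha_j$. Since $w$ is $H$-Lipschitz, this decreases $mR$ by at least

$$Hn_j\delta_j^2/2,\tag{2}$$

which is at least $2\vartheta^2\varrho^2n_j/H$ under the WLA. This gives Theorem 4 of [1]: $E(\alpha)\le\tau$ is reached once the number of weight updates attains

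$$\frac{H(E_0-\tau)\,m}{2\vartheta^2\varrho^2}.\tag{3}$$

## 3 BARRIER BOOSTING FOR NN RULES

BNNB works in phases. It has one parameter $\beta>0$. A phase that starts with excess risk $\mu\in(0,1]$ uses

$$\kappa=\tfrac12\min\{1,\sqrt{H\mu}\},\qquad \lambda=\ln\Big(1+\frac\kappa\beta\Big),\qquad c=\frac{\mu}{4\lambda},\qquad g(u)=\frac{c}{u(u+\beta)}.\tag{4}$$

Up to a constant factor, $g$ is the second derivative of the Bose–Einstein entropy. It behaves like the curvature of Shannon's entropy below $\beta$ and like that of a logarithmic barrier above $\beta$.

We raise the curvature of $\phi$ to $g$ wherever it is smaller. For $u\le1/2$, let

$$r(u)=-\int_0^u\!\int_t^{1/2}\big(g(s)-\phi''(s)\big)_+\,ds\,dt,$$

and extend $r$ symmetrically about $1/2$. Then $r$ is convex and $\tilde\phi=\phi+r$ is permissible. Let $\tilde\psi,\tilde w$ be obtained from $\tilde\phi$ by (1), and let $\tilde R$ be the corresponding risk.

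> **Algorithm 1: BNNB$(S,\phi,\tau,\beta)$**
>
> Let $\alpha\leftarrow0$.
>
> **While** $E(\alpha)>\tau$, run one phase:
>
> 1. Let $\mu\leftarrow E(\alpha)$. Build $c$ and $\tilde w$ from (4). Let $w_i\leftarrow\tilde w(z_i)$ for all $i$.
> 2. Let $\tau'\leftarrow\tau$ if $R^*=0$, and $\tau'\leftarrow\max\{\tau,\mu/2\}$ otherwise.
> 3. **While** $E(\alpha)>\tau'$:
>    - let $j\leftarrow\mathrm{WIC}(S,w)$;
>    - let $\delta_j\leftarrow\dfrac{c\,\eta_j}{3W_j(W_j+\beta)}$ and $\alpha_j\leftarrow\alpha_j+\delta_j$;
>    - for $i\in N_j$, let $z_i\leftarrow z_i+\delta_jy_iy_j$ and $w_i\leftarrow\tilde w(z_i)$.
>
> **Output** the leveraged rule $h$.

For $0<\tau<E_0$, the number of phases is at most

$$P=1\ \text{ if }R^*=0,\qquad P=\lceil\log_2(E_0/\tau)\rceil\ \text{ otherwise.}$$

We let $\ell$ count all weight updates, including the $m$ made at the start of each phase.

As in GNNB, the step is linear in the edge and requires no line search. For the usual losses the weights have a closed form too. The equation $\phi''=g$ then reduces to a polynomial of bounded degree, solved once per phase. Between its roots in $(0,1/2)$, $\tilde\phi'$ is a constant plus either $\phi'(u)$ or $(c/\beta)\ln(u/(u+\beta))$, and both can be inverted explicitly.

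**Lemma 1.** *In each phase the following hold.*

- *(a) $\psi\le\tilde\psi\le\psi+\mu/4$.*
- *(b) $\tilde w(z)$ lies between $w(z)$ and $1/2$.*
- *(c) $\tilde w$ is positive and Lipschitz, and $|\tilde w'|\le\tilde w(\tilde w+\beta)/c$ almost everywhere.*
- *(d) If $R(\alpha)>\tau$, some $i$ has both $w(z_i)\ge\omega$ and $\tilde w(z_i)\ge\omega$.*

*Proof.* (a) Suppose first that $\kappa<1/2$, so that $H\mu=4\kappa^2$. From $\lambda\ge\kappa/(\kappa+\beta)$ we get

$$c\le\frac{\mu(\kappa+\beta)}{4\kappa}=\frac{\kappa(\kappa+\beta)}{H}.$$

Hence $g\le1/H\le\phi''$ on $[\kappa,1/2]$. Whether or not $\kappa<1/2$, Fubini's theorem therefore gives

$$-r(1/2)=\int_0^{\kappa}s\,(g(s)-\phi''(s))_+\,ds\le\int_0^\kappa\frac{c\,ds}{s+\beta}=c\lambda=\frac\mu4 .$$

So $-\mu/4\le r\le0$, and (1) yields (a).

(c) We have $\phi''+r''\ge g$ almost everywhere on $(0,1/2]$. The same holds on $[1/2,1)$, by symmetry and because $g$ decreases. Thus

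$$\tilde\phi'(u')-\tilde\phi'(u)\ge\int_u^{u'}g\qquad(0<u<u'<1).$$

The integral of $g$ diverges at $0$, so by symmetry $\tilde\phi'$ maps $(0,1)$ onto $\mathbb R$. Consequently $\tilde w(z)\in(0,1)$ is the solution of $\tilde\phi'(u)=-z$, and

$$\Big|\int_{\tilde w(z)}^{\tilde w(z')}g\,\Big|\le|z-z'|.$$

Since $g$ is continuous and at least $c/(1+\beta)$ on $(0,1)$, (c) follows.

(b) If $z\ge0$, then $u=\tilde w(z)\le1/2$ and $r'(u)\le0$. Hence $\phi'(u)\ge-z$, which gives $w(z)\le u$. The case $z\le0$ is symmetric.

(d) Some $i$ has $\psi(z_i)>\tau$. If $z_i\le0$, both weights are at least $1/2$. Otherwise (1) gives $\tau<\psi(z_i)\le-\phi(w(z_i))$. Hence $w(z_i)>\omega$, and (b) applies. ∎

## 4 PROPERTIES OF BNNB

### 4.1 BNNB takes damped Newton-Raphson steps

The step $\delta_j$ divides the edge by $3W_j(W_j+\beta)/c$. We show that this quantity bounds the curvature of $m\tilde R$ along the whole step.

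**Lemma 2.** *Each iteration decreases $m\tilde R$ by at least $\dfrac{c\,\eta_j^2}{6W_j(W_j+\beta)}$.*

*Proof.* Let $Q=W_j+\beta$. Since $|\eta_j|\le W_j$, we have $|\delta_j|\le c/(3Q)$. Fix $i\in N_j$ and put $v(s)=\tilde w(z_i+s)$, so that $v(0)=w_i\le W_j$. By Lemma 1(c), almost everywhere,

$$\Big|\Big(\frac1{v+\beta}\Big)'\Big|\le\frac1c,\qquad |(\ln v)'|\le\frac{v+\beta}{c}.$$

Let $|s|\le|\delta_j|$. The first inequality gives $1/(v(s)+\beta)\ge1/Q-1/(3Q)$, that is, $v(s)+\beta\le3Q/2$. The second then gives $v(s)\le e^{1/2}w_i$. Hence, almost everywhere on this interval,

$$|v'(s)|\le\tfrac32e^{1/2}\,w_iQ/c\le3w_iQ/c.$$

Because $\tilde\psi'=-\tilde w$, it follows that

$$\tilde\psi(z_i+\delta_jy_iy_j)\le\tilde\psi(z_i)-\delta_jw_iy_iy_j+\frac{3w_iQ}{2c}\,\delta_j^2 .$$

Summing over $N_j$, the change in $m\tilde R$ is at most

$$-\delta_j\eta_j+\frac{3W_jQ}{2c}\delta_j^2=-\frac{c\,\eta_j^2}{6W_jQ}.\qquad∎$$

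### 4.2 BNNB boosts the surrogate risks

We can now state the main result. It does not require $H<\infty$.

**Theorem 1.** *Let $\phi$ be twice differentiable and permissible, normalized as in Section 2.2, and let $0<\tau<E_0$. Run BNNB with $\beta=K\varrho$, and suppose that the WLA holds for the weights it submits. Then BNNB stops with $R(\alpha)\le R^*+\tau$, and*

$$\ell\le mP+\frac m{\vartheta^2}\,\min\left\{15PK\ln\Big(1+\frac1{2K\varrho}\Big),\ \frac{26\sqrt{HE_0}}{\varrho}\right\}.\tag{5}$$

*Proof.* The central inequality does not involve coverage. We isolate it for later use.

**Lemma 3.** *Let $\beta>0$ be arbitrary. If (ii) holds at the iterations of a phase, then, summing over these iterations,*

$$\sum\frac{W_j}{W_j+\beta}\le\frac{15\,\lambda m}{2\vartheta^2}.\tag{6}$$

*Proof.* By Lemma 1(a), $\tilde R\le R^*+5\mu/4$ at the start of the phase, and $\tilde R\ge R^*$ throughout. So $m\tilde R$ decreases by at most $5\mu m/4=5c\lambda m$ in total. By Lemma 2 and (ii), each iteration decreases it by at least $\frac23c\vartheta^2\,W_j/(W_j+\beta)$. Dividing gives (6). ∎

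We now use (i), together with $\beta=K\varrho$ and $n_j\le K$:

$$\frac{W_j}{W_j+\beta}\ge\frac{n_j}{n_j+K}\ge\frac{n_j}{2K}.$$

Each phase is therefore finite, and its iterations satisfy

$$\sum n_j\le\frac{15Km}{\vartheta^2}\ln\Big(1+\frac{\kappa}{K\varrho}\Big).\tag{7}$$

There are at most $P$ phases and $\kappa\le1/2$. This gives the first term of the minimum.

For the second term, number the phases $s=0,1,\dots$ Phase $s$ has $\mu\le2^{-s}E_0$, so $\kappa\le2^{-s/2}\sqrt{HE_0}/2$. Using $\ln(1+x)\le x$ in (7) and summing over $s$ gives at most

$$\frac{15}{2(1-2^{-1/2})}\cdot\frac{m\sqrt{HE_0}}{\vartheta^2\varrho}\le\frac{26\,m\sqrt{HE_0}}{\vartheta^2\varrho}.$$

The starts of the phases contribute at most $mP$ further updates. This concludes the proof of Theorem 1. ∎

When $H<\infty$, the dependence on $\tau$ can be removed.

**Corollary 1.** *Fix $\phi$ with $H<\infty$. Run BNNB, with $\beta=K\varrho$, to accuracy $\max\{\tau,\varrho^2/H\}$, and continue with GNNB if the accuracy $\tau$ is not yet reached. If the WLA holds at every call, then $R(\alpha)\le R^*+\tau$ is reached with*

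$$\ell=O\!\left(\frac m{\vartheta^2}\min\left\{K\ln^2\frac2\varrho,\ \frac1\varrho\right\}\right).$$

*The constant depends only on $H$. If $R^*=0$, the square on the logarithm can be dropped.*

*Proof.* The first part has $O(\ln(2/\varrho))$ phases, and at most one if $R^*=0$. Apply (5) to it. The second part starts with $E\le\varrho^2/H$. By (2), it makes at most $m/(2\vartheta^2)$ updates after computing its $m$ initial weights. ∎

### 4.3 BNNB boosts the empirical risk

Let $e$ be the empirical risk of $\operatorname{sign}h$ minus the Bayes empirical risk on $S$. Theorem 1 of [9], specialized to these losses in [1, Section 4.3], states that

$$1+\phi\big((1+e)/2\big)\le E(\alpha).$$

For $e_0\in(0,1)$, Theorem 1 and Corollary 1 therefore guarantee $e\le e_0$ when they are used with $\tau=1+\phi((1+e_0)/2)$.

### 4.4 BNNB boosts without coverage

Without (i), WIC could keep returning a neighborhood of negligible weight. We prevent this by hiding the smallest weights from it. The cut is placed in a gap of the sequence of weights. That gap may be exponentially low, which is affordable because $\beta$ enters (6) only through a logarithm.

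Set $\beta=\omega(\vartheta/K)^m$. Before each call, choose

$$t\in\{\omega(\vartheta/K)^s:\ s=0,\dots,m\}$$

such that no weight lies in $[t\vartheta/K,\,t)$. This is possible because these $m+1$ intervals are disjoint. Submit to WIC the vector $w'$ obtained by setting all weights below $t$ to zero. By Lemma 1(d), $w'\ne0$. The step $\delta_j$ is still computed from $w$. We call this variant BNNB$^\circ$, and write $W'_j,\eta'_j$ for the quantities computed from $w'$.

**Theorem 2.** *Let $\phi$ and $\tau$ be as in Theorem 1. Suppose only that each index returned to BNNB$^\circ$ satisfies $W_j'>0$ and $|\eta'_j|\ge2\vartheta W'_j$. Then BNNB$^\circ$ stops with $R(\alpha)\le R^*+\tau$ after at most*

$$\frac{135\,Pm}{\vartheta^2}\left(m\ln\frac K\vartheta+\ln\frac1\omega\right)$$

*iterations. For the usual losses, $\ln(1/\omega)\le2\ln(2/\tau)$.*

*Proof.* Since $W'_j>0$, we have $W'_j\ge t$. Every hidden weight is below $t\vartheta/K$, so the hidden weights in $N_j$ sum to at most $\vartheta t\le\vartheta W'_j$. Hence

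$$|\eta_j|\ge\vartheta W_j',\qquad W_j\le\tfrac32W'_j .$$

Thus (ii) holds for $w$ with $\vartheta/3$ in place of $\vartheta$.

Moreover $W_j\ge t\ge\beta$, so each term in (6) is at least $1/2$. Lemma 3 then bounds the number of iterations of a phase by $135\lambda m/\vartheta^2$. Finally, $\beta\le1/2$ gives $\lambda\le\ln(1+1/(2\beta))\le\ln(1/\beta)$. ∎

## 5 LOWER BOUNDS

### 5.1 Large neighborhoods

The next theorem shows that the term $1/\varrho$ in (5) cannot be improved in general, and that GNNB does not achieve it. The use of slightly biased coins to force a factor $1/\vartheta^2$ goes back to Freund [10]. Below, $\ell=\sum n_j$ is summed over the calls to WIC only.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all $\vartheta\le1/26$ and $\varrho\le1/800$, there are arbitrarily large samples of distinct points in a Euclidean space, each with an integer $k$ and an oracle WIC, such that WIC meets the WLA on every weight vector of mean at least $1/100$, and:*

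- *(a) Any algorithm that starts from $\alpha=0$ and changes only the coefficients of returned examples has at least $m/40$ nonpositive margins as long as $\ell\le c_0m/(\vartheta^2\varrho)$.*
- *(b) For any $\phi$ with $H<\infty$, GNNB with $\varepsilon=1/2$ has mean weight at least $1/100$ and excess risk at least $1/40$ as long as $\ell\le c_0m/(H\vartheta^2\varrho^2)$.*

In (a), the excess risk is thus at least $1/40$. If the algorithm gives weight at least $1/2$ to nonpositive margins, as GNNB and BNNB do, its mean weight is at least $1/80$. The WLA then holds during that entire period.

*Proof.* **The sample.** Choose a rational $\gamma\in[12\vartheta,13\vartheta]$, an integer $q\ge(400/\gamma)^2$, and $b=\lfloor1/(800\varrho)\rfloor\ge1/(1600\varrho)$.

Let $y$ be a uniform sign. Let $\xi_1,\dots,\xi_q$ be signs of mean $\gamma$, independent of each other and of $y$. Put $s_l=y\xi_l$. A *block* is a set of $p$ examples, each with a label $y$ and a pattern $(s_1,\dots,s_q)$, whose empirical law is exactly this one. Since $\gamma$ is rational, blocks exist with $p$ even and arbitrarily large.

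The sample consists of four parts:

- blocks $A_1,\dots,A_b$;
- two groups $B^+$ and $B^-$, of $bp/2$ examples each, with labels $+1$ and $-1$;
- one *voter* $(C,\sigma)$ of label $\sigma$, for each sign $\sigma$ and each set $C$ of the form $\emptyset$, $A_a$ or $A_a\cap\{s_l=\pm1\}$;
- $k$ *fillers* with arbitrary labels, where $k$ is one more than the number of voters.

The *clients* of voter $(C,\sigma)$ are the examples of $C\cup B^\sigma$. Take $p$ so large that voters and fillers number at most $m/400$. Then $0.49m\le bp\le m/2$ and $|B^\pm|\ge m/5$.

Define distances between distinct examples as follows:

- $1$ between two fillers;
- $1+\epsilon$ between a voter and a filler;
- $1+2\epsilon$ between a voter and one of its clients;
- $1+3\epsilon$ between a filler and an example of a block or group;
- $1+4\epsilon$ otherwise.

For small $\epsilon>0$ these distances are Euclidean, since the Gram matrix of a regular simplex remains positive definite under small perturbations. However ties are broken, the inverse neighborhood of a voter consists of itself and its clients. In particular its size is at least $m/5$.

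**The oracle.** WIC always returns a voter. Let the total weight be at least $m/100$. Then one of $B^+$, $B^-$ and $\bigcup_aA_a$ has weight at least $m/400$. If this is $B^\sigma$, the voter $(\emptyset,\sigma)$ satisfies the WLA.

Otherwise some block $A$ has weight $V\ge m/(400b)\ge p/200$. For $C\subseteq A$, write $e(C)=\sum_{i\in C}w_iy_i$. The average of $\xi_1,\dots,\xi_q$ has mean $\gamma$ and standard deviation at most $1/\sqrt q$. As $w_i\le1$, we obtain

$$\frac1q\sum_l\sum_{i\in A}w_iy_is_{il}\ge\gamma V-\frac p{\sqrt q}\ge\frac{\gamma V}2 .$$

Pick an $l$ whose inner sum is at least $\gamma V/2$. Let $C'$ be the heavier of the two sets $A\cap\{s_l=\pm1\}$. Then $|2e(C')-e(A)|\ge\gamma V/2$. So some $C\in\{C',A\}$ has $|e(C)|\ge\gamma V/6\ge2\vartheta V$, and its weight lies in $[V/2,V]$.

Return $j=(C,\operatorname{sign}e(C))$. The examples of $N_j$ outside $C$ all have label $y_j$, so (ii) holds. Also $W_j\ge V/2\ge m/(800b)\ge\varrho n_j$, so (i) holds.

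On any block, the rule has the form $h=f_0+\sum_lf_ls_l$. A coefficient $f_l$ with $l\geq1$ is nonzero only if a voter attached to that block and to $l$ has been leveraged. Moreover, $\sum_{l\ge1}|f_l|$ is at most half the sum of $|\alpha_j|$ over the voters attached to the block. The number of calls satisfies $T\le5\ell/m$.

**Proof of (a).** Let $\ell\le mb/(40\gamma^2)$, so that $T\le b/(8\gamma^2)$. On at least half of the blocks, $h$ depends on at most $1/(4\gamma^2)$ of the signs $s_l$.

Given either label, the law of those signs has Kullback–Leibler divergence at most $1/4$ from the uniform law, since each sign contributes at most $\gamma^2$. By Pinsker's inequality, the two conditional laws are within total variation distance $2\sqrt{1/8}=1/\sqrt2$ of each other. The proportion of positive margins in such a block is therefore at most $(1+1/\sqrt2)/2<7/8$. This leaves at least $bp/16\ge m/40$ nonpositive margins.

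**Proof of (b).** Let $\ell\le mb^2/(3200H\gamma^2)$, so that $T\le b^2/(640H\gamma^2)$. By (2) and $n_j\ge m/5$, the squared steps sum to at most $10/H$. By Cauchy–Schwarz,

$$\sum_j|\alpha_j|\le\sqrt{10T/H}\le\frac b{8H\gamma}.$$

At least half of the blocks therefore have $\sum_{l\ge1}|f_l|\le1/(8H\gamma)$. Fix one of them. Its margins are $z=yf_0+\sum_lf_l\xi_l$, with mean at most $1/(8H)\le1$. Since $\psi(z)\ge1-z/2$, its mean loss is at least $1/2$. Hence $R\ge bp/(4m)\ge1/40$.

To bound the weights, generate $\xi$ by placing each $l$ in a set $D$ independently with probability $\gamma$. Put $\xi_l=1$ on $D$, and draw the other signs uniformly. Given $D$, the variable $z-\sum_{l\in D}f_l$ is symmetric. By Markov's inequality, $\sum_{l\in D}|f_l|\le1/(4H)$ with probability at least $1/2$. So at least a quarter of the block has $z\le1/(4H)$, and hence weight at least $1/4$. The mean weight over $S$ is at least $bp/(32m)\ge1/100$.

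The bounds on $b$ and $\gamma$ give the constant $c_0$. ∎

### 5.2 Small neighborhoods

We first give a condition on the sample alone under which the WLA can be met for both GNNB and BNNB.

**Lemma 4.** *Suppose that some $\alpha^*$ satisfies, for all $i$,*

$$d_i:=\sum_{j\sim_kx_i}|\alpha^*_j|\in[1,D],\qquad z_i(\alpha^*)\ge4\vartheta d_i .$$

*Then for every weight vector with $\max_iw_i\ge\omega$, some index satisfies the WLA with $\varrho=\vartheta\omega/(Dm)$.*

*Proof.* Otherwise, $|\eta_j|\le2\vartheta W_j+\varrho n_j$ for every $j$. Multiplying by $|\alpha_j^*|$ and summing gives

$$4\vartheta\sum_iw_id_i\le\sum_iw_iz_i(\alpha^*)=\sum_j\alpha_j^*\eta_j\le2\vartheta\sum_iw_id_i+\varrho Dm .$$

Hence $2\vartheta\omega\le\varrho Dm=\vartheta\omega$, a contradiction. ∎

By Lemma 1(d), both algorithms submit such vectors until $R\le\tau$. With this value of $\varrho$, bound (3) is quadratic in $D$, whereas (5) is logarithmic in $D$.

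The next sample makes $D$ exponential. Forcing coefficients to double along a chain is an idea used for AdaBoost in [11]. For $L\ge1$ and $m=3(L+1)$, take the points

$$x_{l,t}=(-4)^l\,e^{2\pi\mathrm it/3}\in\mathbb C\simeq\mathbb R^2,\qquad 0\le l\le L,\quad t\in\{0,1,2\},$$

with labels $(-1)^l$, and let $k=3$.

**Theorem 4.** *On this sample, take any of the usual losses and $\tau=1/(2m)$.*

- *(a) $K=5$ is valid, and there is an oracle meeting the WLA with $\vartheta=1/12$ and $\varrho=2^{-O(m)}$ at all calls made by GNNB or BNNB while $R>\tau$. With this oracle, BNNB reaches $R\le\tau$ in $O(m^2)$ weight updates.*
- *(b) An algorithm that starts from $\alpha=0$ and changes one coefficient by at most $B$ per iteration needs at least $2^{m/3-1}/B$ iterations to reach $R\le\tau$, whatever the oracle. This applies to GNNB with $B=16$, for every $\varepsilon\in(0,1)$.*

*Proof.* The three points of level $0$ are each other's neighbors. Let $l\ge1$, and measure distances from $x_{l,t}$ in units of $4^{l-1}$. The two points $x_{l-1,t'}$ with $t'\ne t$ are at distance $\sqrt{13}$. Every other point is at distance at least $15/4>\sqrt{13}$. The neighbors of $x_{l,t}$ are thus itself and these two points, and $n_j\le5$ for all $j$.

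(a) Put $\alpha^*=4^l$ on level $l$. Level $0$ has $z_i=d_i=3$. Level $l\ge1$ has $z_i=4^l/2$ and $d_i=3\cdot4^l/2$. Lemma 4 applies with $\vartheta=1/12$ and $D=4^{L+1}$. Since $\omega\ge1/(16m^2)$, we get $\varrho=2^{-O(m)}$. Here $R^*=0$, so $P=1$ and (5) gives $\ell=O(m^2)$.

(b) If $R\le1/(2m)$, then $\psi(z_i)\le1/2$ and hence $z_i\ge1$ for all $i$. Let $\sigma_l$ be the sum of the coefficients on level $l$. Each margin on level $0$ equals $\sigma_0$, so $\sigma_0\ge1$. The margins on level $l\ge1$ sum to $\sigma_l-2\sigma_{l-1}$, so $\sigma_l\ge2\sigma_{l-1}$. Thus $\sigma_L\ge2^L$, which proves the bound. The general step of GNNB is $2(1-\varepsilon)\eta_j/(Hn_j)$, of absolute value at most $2/H\le16$. ∎

## 6 DISCUSSION

**The weights.** The WLA is a condition on the weights that an algorithm submits, and those of BNNB generally differ from those of GNNB. At a given $\alpha$, Lemma 1(b) shows that each weight of BNNB is at least half the corresponding weight of GNNB. Lemma 4 gives a condition under which both algorithms get the same $\vartheta$ and $\varrho$.

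For the logistic and Matsushita losses, the rate $1/\varrho$ needs no change of weights at all. Choose $K\ge2/\varrho$, so that $\beta\ge2$. The bound $c\le\mu(\kappa+\beta)/(4\kappa)$ gives

$$u\,g(u)\le\frac c\beta\le\frac18+\frac1{2\sqrt H}<1.33,$$

while $u\phi''(u)>1.44$ for both losses. Hence $r=0$. In this regime the logistic rate is in the spirit of [4]. The new points are the logarithmic rate, the removal of coverage, and their validity for all twice differentiable permissible $\phi$.

**The parameters.** Theorem 1 uses a lower bound on $\varrho$, but it can be guessed. Start each phase with the guess $1$. When a returned index violates (i) for the current guess, discard the phase and restart it with the smaller guess that doubles $\lambda$. A rejected guess exceeds $\varrho$, so the values of $\lambda$ tried sum to at most four times the one in (7). Each phase has at most $1+\log_2(1/\varrho)$ restarts, at an extra cost of $O(m)$ each.

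**Other weak classifiers.** The proofs of Theorems 1 and 2 use no geometry. They apply to any weak classifiers with values in $\{-1,0,1\}$, with $N_j$ the set where classifier $j$ does not abstain. For separable samples, polynomial bounds that tolerate exponentially small margins are classical for cutting-plane methods [12] and for rescaling methods [13]. Theorem 2 obtains such a bound by gentle boosting of a prescribed scoring rule, with one closed-form coefficient update per call.

**Limits.** Theorem 3 uses a large $k$. For bounded $K$, we do not know whether the logarithms in Corollary 1 or the factor $m^2$ in Theorem 2 are necessary. All bounds concern the training risk and count operations on real numbers. We report no experiments.

## 7 CONCLUSION

Under the weak learning assumption, a barrier of the size of the current excess risk reduces the factor $1/\varrho^2$ in the rate of gentle NN boosting to $\min\{K\ln^2(2/\varrho),\,1/\varrho\}$. The second term is optimal in the oracle model when neighborhoods may be large, and GNNB attains neither term in the worst case. With a truncation of the weights, the edge condition alone gives a number of iterations polynomial in $m$ and $1/\vartheta$.
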